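# Robust Learning from Incomplete Data: A Corrected Generalization Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery is needed to certify a distributionally robust learner that has seen only some of its labels? We revisit the main generalization theorem of Najafi, Maeda, Koyama and Miyato (2019). The theorem is false as printed: on a finite metric space, its hypothesis can hold while its conclusion fails by a constant on every dataset. We prove a corrected theorem in the same generality, in which only the complexity term changes. It is evaluated on the adversarial losses that the learner minimizes, and is increased by $2B/\sqrt n$, where $B$ bounds the loss. The increase is unnecessary for non-negative losses at confidence 95% or higher, but cannot be omitted in general. The proof consists of two short lemmas and one use of McDiarmid's inequality.

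## 1 Introduction

Distributionally Robust Learning (DRL) seeks a model whose risk stays small when an adversary moves the data distribution. Najafi et al. [1] extended it to Semi-Supervised Learning (SSL) by charging each unlabeled point a soft-minimum of its adversarial losses over all labels. Their central result, Theorem 3 of [1], bounds the true adversarial risk of this learner whenever the probability of observing a label reaches a *Minimum Supervision Ratio* (MSR).

Our goal is a simpler proof of that result. **The printed statement cannot be proved, because it is false** (Proposition 1). Its complexity term sees only perturbations of cost at most $\epsilon$, whereas a Wasserstein adversary may move part of the mass much farther. We therefore prove a corrected statement, Theorem 1. It keeps the setting, the learner, the MSR function and the numerical factors of [1], and makes two changes to the complexity term. Propositions 1 and 2 show that neither change can be omitted.

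Table 1 compares our proof with that of [1], the only earlier argument we know of.

| Task | Najafi et al. [1] | This paper |
|---|---|---|
| Expected deviation of the soft-minimum | Ghost sample, two-label decomposition, derivative estimate, Talagrand's contraction lemma, induction on labels | One replacement inequality (Lemma B.1) |
| Use of the MSR | Three-part consistency theorem on a neighborhood of the optimum | One pointwise implication (Lemma A.1) |
| Random number of labels | Treated as exactly $n\eta$ | A direct comparison of two averages |

*Table 1: Ingredients of the two arguments. Both also use McDiarmid's inequality and weak duality.*

Sections 1.1 and 1.2 fix notation and discuss earlier work. Section 2 states the theorem, Section 3 states the counterexamples, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Notations

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, and let $P_0$ be a distribution on $\mathcal Z$. A transportation cost is a lower semi-continuous function $c:\mathcal Z^2\to[0,\infty)$ with $c(z,z)=0$. We write $W_c(P,Q)$ for the infimum of $\mathbb E\,c(Z',Z)$ over couplings of $Z'\sim P$ and $Z\sim Q$, and set $\mathcal B_\epsilon(P_0)=\{P:W_c(P,P_0)\le\epsilon\}$.

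The class $\mathcal L=\{\ell_\theta:\theta\in\Theta\}$ consists of continuous losses on $\mathcal Z$ with $|\ell_\theta|\le B$. The dataset $D$ contains $n$ independent draws $(X_i,y_i)$ from $P_0$. Each label is revealed independently with probability $\eta\in[0,1]$, and $\mathcal I_{\rm l},\mathcal I_{\rm ul}$ index the labeled and unlabeled points.

We write $x_\pm=\max\{\pm x,0\}$. The $\sigma_i$ are independent uniform signs. As in [1], all suprema are taken to be measurable.

### 1.2 Background and Related Works

Sinha et al. [2] obtain supervised robustness certificates by combining duality with uniform convergence of a Lagrangian surrogate loss. Lee and Raginsky [3] likewise work with the Rademacher complexity of a surrogate class. Our correction brings [1] into line with these works. Khim and Loh [4] discuss the relation between point-wise and Wasserstein adversaries. Our first counterexample uses a class that is trivial on the data but rich on perturbed points, an idea also found in Montasser, Hanneke and Srebro [5].

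The plan of using the MSR margin to exclude over-optimistic hypotheses belongs to [1], and Lemma A.1 extracts what is needed from their Theorem B.1. Lemma B.1 uses the two-point argument of Meir and Zhang [6], in the vector form due to Maurer [7], with symmetrization folded into the same step. For the sup norm, a one-line estimate replaces the Khintchine inequality used in [7]. We claim no novelty for this technique. Vector contraction has also been applied to partially labeled data, for example by Lv et al. [8].

## 2 Proposed Framework

### 2.1 Self-Learning and Its Risk

Fix $\gamma\ge0$ and $\lambda\in[-\infty,\infty]$. The adversarial losses are

$$\phi_\theta(z)=\sup_{z'\in\mathcal Z}\{\ell_\theta(z')-\gamma c(z',z)\},\qquad \Phi=\{\phi_\theta:\theta\in\Theta\}.$$

For $q\in\mathbb R^{\mathcal Y}$, let

$$\operatorname{softmin}^{(\lambda)}(q)=\frac1\lambda\log\Big(\frac1{|\mathcal Y|}\sum_y e^{\lambda q_y}\Big),$$

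read as the minimum, mean and maximum at $\lambda=-\infty,0,+\infty$. This map is non-decreasing in each coordinate and commutes with adding a constant. Hence it is 1-Lipschitz for the sup norm.

**Definition 1 (Semi-Supervised Adversarial Risk [1]).** Put $s_\theta(x)=\operatorname{softmin}^{(\lambda)}(\phi_\theta(x,\cdot))$ and

$$\hat M(\theta)=\frac1n\sum_{i\in\mathcal I_{\rm l}}\phi_\theta(X_i,y_i)+\frac1n\sum_{i\in\mathcal I_{\rm ul}}s_\theta(X_i).$$

The learner returns a minimizer $\theta^*$ of $\hat R_{\rm SSAR}(\theta;D)=\hat M(\theta)+\gamma\epsilon$.

The corresponding population quantities are

$$L(\theta)=\mathbb E_{P_0}\phi_\theta,\qquad \rho_\lambda(\theta)=\mathbb E_{P_0}s_\theta-L(\theta),\qquad M(\theta)=\mathbb E\hat M(\theta)=L(\theta)+(1-\eta)\rho_\lambda(\theta).$$

### 2.2 Generalization Guarantees

#### 2.2.1 Adversarial Complexity Measures

**Definition 2.** For a class $\mathcal F$ of functions on $\mathcal Z$ and independent $(X_i,y_i)\sim P_0$, let

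$$g_{\rm l}(k)=\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_if(X_i,y_i),\qquad g_{\rm ul}(k)=\sum_{y\in\mathcal Y}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_if(X_i,y),$$

$$\mathcal R_{n,\eta}(\mathcal F)=\eta\,g_{\rm l}(\lceil n\eta\rceil)+(1-\eta)\,g_{\rm ul}(\lceil n(1-\eta)\rceil)\ \ge0.$$

Here and below, a term with coefficient zero is omitted.

The Semi-Supervised Monge complexity $\mathcal R^{\rm(SSM)}_{n,(\epsilon,\eta)}(\mathcal L)$ of [1] is $\mathcal R_{n,\eta}$ applied to the functions $z\mapsto\sup\{\ell_\theta(z'):c(z,z')\le\epsilon\}$. We apply the same functional to $\Phi$. Since $\|\phi_\theta-\phi_{\theta'}\|_\infty\le\|\ell_\theta-\ell_{\theta'}\|_\infty$, sup-norm covering bounds for $\mathcal L$ carry over to $\Phi$.

#### 2.2.2 Minimum Supervision Ratio

The function $\mathrm{MSR}_{(\Phi,P_0)}(\lambda,\zeta)\in[0,1]$ of [1] is recalled in Appendix A. Given $\delta\in(0,1]$ and a complexity term $C$, set

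$$\Delta=2B\sqrt{\frac{\log(1/\delta)}{2n}}+2C.$$

Consider the condition

$$\eta\ge\mathrm{MSR}_{(\Phi,P_0)}(\lambda,2\Delta)\tag{1}$$

and the bound

$$\sup_{P\in\mathcal B_\epsilon(P_0)}\mathbb E_P\,\ell_{\theta^*}\le\hat R_{\rm SSAR}(\theta^*;D)+\Delta.\tag{2}$$

Theorem 3 of [1] asserts that, for $C=\mathcal R^{\rm(SSM)}_{n,(\epsilon,\eta)}(\mathcal L)$, condition (1) implies (2) with probability at least $1-\delta$. The corrected version is the following.

**Theorem 1 (Generalization).** *Let $\gamma\ge0$, $\lambda\in[-\infty,\infty]$, $\eta\in[0,1]$ and $\delta\in(0,1]$. Suppose that either*

1. *$C\ge\mathcal R_{n,\eta}(\Phi)+2B/\sqrt n$; or*
2. *$C\ge\mathcal R_{n,\eta}(\Phi)$, the losses are non-negative, and $\delta\le1/20$.*

*If condition (1) holds, then with probability at least $1-\delta$, bound (2) holds simultaneously for all $\epsilon\ge0$ and all minimizers $\theta^*$.*

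The proof is in Appendix B. The argument of [1] takes for granted that $\mathcal R_{n,\eta}(\Phi)=\mathcal R^{\rm(SSM)}_{n,(\epsilon,\eta)}(\mathcal L)$. Whenever this holds, even with "$\le$", case 2 gives the printed bound exactly.

## 3 Counterexamples

To identify the two complexities, [1] writes $\phi_\theta(z)$ as the supremum of $\ell_\theta$ over a ball of radius $\epsilon$, minus $\gamma\epsilon$. However, the optimal radius depends on both $z$ and $\theta$. This affects the statement as well as its proof.

**Proposition 1 (The class must change).** *For every $n$ there are a finite metric space $(\mathcal Z,c)$, a distribution $P_0$ and a finite class of $\{0,1\}$-valued losses with the following properties. For $\gamma=\epsilon=\frac12$ and all $\eta,\lambda$, the MSR is identically zero and $\mathcal R^{\rm(SSM)}_{n,(\epsilon,\eta)}(\mathcal L)=0$. Yet, almost surely,*

$$\sup_{P\in\mathcal B_\epsilon(P_0)}\mathbb E_P\,\ell_{\theta^*}\ge\hat R_{\rm SSAR}(\theta^*;D)+\tfrac14.$$

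*Moreover, $\gamma$ is an optimal dual multiplier for $\epsilon$ in both the empirical and the population problem.*

Thus Theorem 3 of [1] fails for every $\delta<1$ once $n>32\log(1/\delta)$. Enlarging its constants, adding a term of order $B/\sqrt n$, or requiring $\gamma$ and $\epsilon$ to be dual does not repair it.

The argument of [1] also drops the absolute values from a Rademacher average. Because of this, changing the class is not enough over the whole range of $\delta$.

**Proposition 2 (An additive term is needed).** *For all large $n$ there is an instance with non-negative losses, $\Phi=\mathcal L$, $\epsilon=0$ and some $\delta\in(0,1)$, in which (1) holds for $C=\mathcal R_{n,\eta}(\Phi)$ but (2) has probability less than $1-\delta$.*

Both propositions are proved in Appendix C. Neither is used in the proof of Theorem 1.

## 4 Conclusions

The generalization principle of [1] holds once complexity is measured on the adversarial losses, and it has a short proof. The soft-minimum enters the deviation bound only through its range and its Lipschitz property, and the MSR enters through a single implication. Proposition 2 uses $\delta$ close to 1. We do not know whether the additive term can be removed for signed losses and small $\delta$, or whether its order is optimal.

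## Appendix A. Minimum Supervision Ratio: Definition and One Implication

The definition in [1] presupposes a minimizer $\theta^\circ$ of $L$, which we fix.

**Definition A.1 (MSR [1]).** Call $\psi\subseteq\Phi$ *admissible* if $\rho_\lambda(\theta)\ge0$ whenever $\phi_\theta\in\psi$. Let

$$\mathrm{GAP}(\psi)=\inf_{\phi_\theta\notin\psi}L(\theta)-L(\theta^\circ),\qquad \Gamma(\psi)=\inf_{\phi_\theta\notin\psi}\rho_\lambda(\theta)-\rho_\lambda(\theta^\circ),$$

with $\mathrm{GAP}(\Phi)=\infty$ and $\Gamma(\Phi)=0$. With $h(x)=\min\{1,x_+\}$, define

$$\mathrm{MSR}_{(\Phi,P_0)}(\lambda,\zeta)=\inf_{\psi\text{ admissible}}h\Big(1-\frac{\mathrm{GAP}(\psi)-\zeta}{(-\Gamma(\psi))_+}\Big).$$

A non-zero numerator over zero is read as $\pm\infty$ according to its sign. The convention for $0/0$ will not matter.

In [1], admissibility is written as $\inf\{\lambda':\rho_{\lambda'}\ge0\text{ on }\psi\}\le\lambda$. The two forms agree. Indeed, the soft-minimum is the logarithm of a power mean, so $\rho_\lambda$ is non-decreasing and, by bounded convergence, continuous in $\lambda\in[-\infty,\infty]$. Also $\rho_{+\infty}\ge0$.

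**Lemma A.1.** *Suppose $\eta\ge\mathrm{MSR}_{(\Phi,P_0)}(\lambda,\zeta)$. If $M(\theta)-M(\theta^\circ)<\zeta$, then $L(\theta)\le M(\theta)$.*

*Proof.* Suppose $L(\theta)>M(\theta)$, so that $\eta<1$ and $\rho_\lambda(\theta)<0$. For each $t\in(\eta,1)$, some admissible $\psi$ makes the fraction in Definition A.1 exceed $1-t$. This gives $\mathrm{GAP}(\psi)-\zeta\ge(1-t)(-\Gamma(\psi))_+$. Admissibility forces $\phi_\theta\notin\psi$, so

$$L(\theta)-L(\theta^\circ)+(1-t)\big(\rho_\lambda(\theta)-\rho_\lambda(\theta^\circ)\big)\ge\mathrm{GAP}(\psi)+(1-t)\Gamma(\psi)\ge\zeta.$$

Letting $t\downarrow\eta$ yields $M(\theta)-M(\theta^\circ)\ge\zeta$. ∎

## Appendix B. Auxiliary Lemma and Proof of Theorem 1

**Lemma B.1.** *Let $\xi,\xi_1,\dots,\xi_k$ be i.i.d., let the functions $v_\theta$ be $\mathbb R^d$-valued and uniformly bounded, and let $s:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for the sup norm. Then $f_\theta=s\circ v_\theta$ satisfies*

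$$\mathbb E\sup_\theta\sum_{i=1}^k\big(\mathbb Ef_\theta(\xi)-f_\theta(\xi_i)\big)\le2\sum_{j=1}^d\mathbb E\sup_\theta\sum_{i=1}^k\sigma_i\,v_{\theta,j}(\xi_i).$$

*Proof.* Let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^d$ and independent of $\xi$. Every $u\in\mathbb R^d$ satisfies $u_j=\mathbb E[\boldsymbol\sigma_j\langle\boldsymbol\sigma,u\rangle]$, so $\|u\|_\infty\le\mathbb E|\langle\boldsymbol\sigma,u\rangle|$. Hence, for any bounded family of reals $(a_\theta)$,

$$\begin{aligned}
2\,\mathbb E\sup_\theta\big[a_\theta+\mathbb Ef_\theta-f_\theta(\xi)\big]
&\le\sup_\theta\big[a_\theta+2\mathbb Ef_\theta\big]+\mathbb E\sup_\theta\big[a_\theta-2f_\theta(\xi)\big]\\
&\le\mathbb E\sup_{\theta,\theta'}\big[a_\theta+a_{\theta'}+2f_\theta(\xi)-2f_{\theta'}(\xi)\big]\\
&\le\mathbb E\sup_{\theta,\theta'}\big[a_\theta+a_{\theta'}+2|\langle\boldsymbol\sigma,v_\theta(\xi)-v_{\theta'}(\xi)\rangle|\big]\\
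&=2\,\mathbb E\sup_\theta\big[a_\theta+2\langle\boldsymbol\sigma,v_\theta(\xi)\rangle\big].
\end{aligned}$$

The second and third lines use $\sup\mathbb E\le\mathbb E\sup$, and the third also uses the Lipschitz property. In the last line, symmetry in $\theta,\theta'$ removes the absolute value, and $-\boldsymbol\sigma$ has the law of $\boldsymbol\sigma$.

Apply this inequality to the $k$ summands in turn, each time conditioning on the others and taking their sum as $a_\theta$. The $i$-th summand is replaced by $2\langle\boldsymbol\sigma^{(i)},v_\theta(\xi_i)\rangle$, with independent sign vectors $\boldsymbol\sigma^{(i)}$. Taking the supremum separately for each coordinate $j$ finishes the proof. ∎

We quote one result, **McDiarmid's inequality** [9]. If $W$ is a function of $n$ independent variables and changing any one of them changes $W$ by at most $b/n$, where $b>0$, then $\mathbb P(W\ge\mathbb EW+b\tau)\le e^{-2n\tau^2}$ for all $\tau\ge0$.

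**Proof of Theorem 1.** The case $B=0$ is trivial, so let $B>0$. Put $\tau=\sqrt{\log(1/\delta)/(2n)}$. The losses lie in an interval of length $b$, where $b=2B$ in case 1 and $b=B$ in case 2. Since $\ell_\theta\le\phi_\theta\le\sup\ell_\theta$, the functions $\phi_\theta$ and $s_\theta$ lie in the same interval. Define

$$G=M-\hat M,\qquad U=\sup_\theta G(\theta),\qquad W=\max\Big\{U,\ \frac{U-G(\theta^\circ)}2\Big\}.$$

*Step 1: the event $W<\Delta$ implies (2).* On this event, every minimizer $\theta^*$ of $\hat M$ satisfies

$$M(\theta^*)-M(\theta^\circ)\le G(\theta^*)-G(\theta^\circ)\le2W<2\Delta.$$

Lemma A.1 then gives $L(\theta^*)\le M(\theta^*)\le\hat M(\theta^*)+\Delta$. Next, integrate $\ell_\theta(z')\le\phi_\theta(z)+\gamma c(z',z)$ against a coupling of $P$ and $P_0$, and take the infimum over couplings. For all $\epsilon\ge0$ and $P\in\mathcal B_\epsilon(P_0)$, this gives $\mathbb E_P\ell_{\theta^*}\le L(\theta^*)+\gamma\epsilon$. Bound (2) follows.

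*Step 2: the mean of $U$.* Draw independently $N\sim\mathrm{Bin}(n,\eta)$, points $Z_1,\dots,Z_n$ from $P_0$, and points $X'_1,\dots,X'_n$ from its feature marginal. Using $Z_1,\dots,Z_N$ as labeled data and $X'_1,\dots,X'_{n-N}$ as unlabeled data reproduces the law of $\hat M$. With $k=\lceil n\eta\rceil$ and $k'=\lceil n(1-\eta)\rceil$, set

$$\tilde M(\theta)=\frac\eta k\sum_{i\le k}\phi_\theta(Z_i)+\frac{1-\eta}{k'}\sum_{i\le k'}s_\theta(X'_i).$$

Apply Lemma B.1 to the first sum with $d=1$ and $s$ the identity, and to the second with $d=|\mathcal Y|$ and $s$ the soft-minimum. This yields $\mathbb E\sup_\theta(M-\tilde M)\le2\mathcal R_{n,\eta}(\Phi)$.

The values $\tilde M(\theta)$ and $\hat M(\theta)$ are convex combinations of the same $2n$ numbers, with weights $\tilde w_i\le1/n$ and $\hat w_i\in\{0,1/n\}$. They therefore differ by at most $b\sum_i(\tilde w_i-\hat w_i)_+$. Only terms used by $\tilde M$ and not by $\hat M$ contribute, and their number is

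$$(\lceil n\eta\rceil-N)_++(N-\lfloor n\eta\rfloor)_+\le|N-n\eta|+1.$$

Since $\mathbb E|N-n\eta|\le\sqrt n/2$, we obtain

$$\mathbb EU\le2\mathcal R_{n,\eta}(\Phi)+\frac b{2\sqrt n}+\frac bn.$$

*Step 3: concentration.* The number $U+G(\theta^\circ)_-$ is non-negative and dominates both $U$ and $U-G(\theta^\circ)$, so it dominates $W$. The variable $G(\theta^\circ)$ has mean zero and variance at most $b^2/(4n)$. Thus $\mathbb E\,G(\theta^\circ)_-=\frac12\mathbb E|G(\theta^\circ)|\le b/(4\sqrt n)$.

Changing one observation of $D$, including whether its label is revealed, changes every $G(\theta)$ by at most $b/n$. The same is then true of $W$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$W<2\mathcal R_{n,\eta}(\Phi)+b\Big(\tau+\frac3{4\sqrt n}+\frac1n\Big).\tag{B.1}$$

In case 1, the right side is at most $2\mathcal R_{n,\eta}(\Phi)+2B\tau+4B/\sqrt n\le\Delta$, and Step 1 applies.

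In case 2, if $\tau\ge\frac12$ then $\Delta\ge B$ and (2) is trivial. Otherwise, $\delta\le1/20$ gives $1/\sqrt n\le\frac56\tau$, so

$$\frac3{4\sqrt n}+\frac1n\le\frac58\tau+\frac{25}{72}\tau\le\tau.$$

The right side of (B.1) is then at most $2\mathcal R_{n,\eta}(\Phi)+2B\tau\le\Delta$, and Step 1 applies again. ∎

## Appendix C. Proofs for the Counterexamples

**Proof of Proposition 1.** Let $\mathcal X=\{1,\dots,2n\}\times\{0,1\}$ and $\mathcal Y=\{0,1\}$. Two distinct features are at distance 1 if they share their first coordinate, and at distance 2 otherwise. Let $c$ be this distance plus $\mathbf 1\{y\ne y'\}$. Let $P_0$ be uniform on the points $((j,0),0)$, let $\Theta$ consist of the $n$-element subsets of $\{1,\dots,2n\}$, and set

$$\ell_\theta((j,t),y)=t\,\mathbf 1\{j\in\theta\}.$$

For any $\gamma\ge0$,

$$\phi_\theta((j,0),y)=\begin{cases}(1-\gamma)_+,&j\in\theta,\\(1-2\gamma)_+,&j\notin\theta.\end{cases}$$

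Now take $\gamma=\epsilon=\frac12$.

- No $\phi_\theta$ depends on the label, so $\rho_\lambda\equiv0$. Hence $\psi=\Phi$ is admissible and the MSR vanishes.
- Distinct points are at distance at least 1, and every loss vanishes at every $((j,0),y)$. Hence $\mathcal R^{\rm(SSM)}_{n,(\epsilon,\eta)}(\mathcal L)=0$.
- The sample contains at most $n$ values of $j$, so some $\theta$ avoids them all. Hence $\hat R_{\rm SSAR}(\theta^*;D)=\gamma\epsilon=\frac14$.
- For any $\theta$, moving the mass at $(j,0)$ to $(j,1)$ for all $j\in\theta$ costs $\frac12$ and produces expected loss $\frac12$.

The last two items give the gap of $\frac14$. Finally, the empirical dual objective, minimized over $\theta$, is $\gamma/2+(1-2\gamma)_+$. The population dual objective is $\gamma/2+\frac12(1-\gamma)_++\frac12(1-2\gamma)_+$. Both attain their minimum at $\gamma=\frac12$. ∎

**Proof of Proposition 2.** Take $\mathcal X=\mathcal Y=\{0,1\}$, $c(z,z')=\mathbf 1\{z\ne z'\}$, $\gamma=B=2$, $\epsilon=\eta=0$ and $\lambda=-\infty$. Put

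$$p=\frac1{8n},\qquad r=n^{-3/4},\qquad\delta=e^{-1/n^2}.$$

Under $P_0$, the label is 0 and $X\sim\mathrm{Bernoulli}(p)$. There are two losses:

$$\ell_1(x,y)=x,\qquad\ell_2(x,0)=x+r,\qquad\ell_2(x,1)=\frac x2+3p.$$

They lie in $[0,2]$, so $\phi_\theta=\ell_\theta$. Since $r>3p$, we have $s_2(x)=x/2+3p$. Also $L(1)=p$ and $L(2)=p+r$, so $\theta^\circ=1$.

We first check (1). The set $\psi=\{\phi_1\}$ is admissible, with $\mathrm{GAP}(\psi)=r$ and $-\Gamma(\psi)=r-\frac52p$. The MSR therefore vanishes for $\zeta\le\frac52p$. For a class of two functions,

$$2\mathcal R_{n,0}(\Phi)=\sum_y\frac1n\,\mathbb E\Big|\sum_{i=1}^n\sigma_i(\ell_2-\ell_1)(X_i,y)\Big|\le\frac{r+3p}{\sqrt n}+\frac p2.$$

Thus $\Delta\le p/2+O(n^{-5/4})<p$ for large $n$, and (1) holds.

Now let $K=\sum_iX_i$, so that $\hat M(1)=K/n$ and $\hat M(2)=K/(2n)+3p$. If $K=0$, then $\theta^*=1$ and (2) reads $p\le\Delta$, which is false. If $K\ge1$, then $\theta^*=2$ and (2) reads

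$$p+r\le\frac K{2n}+3p+\Delta,$$

which forces $K>2n^{1/4}-\frac34\ge n^{1/4}$. For integers $m\ge1$ we have $\mathbb P(K\ge m)\le\binom nmp^m\le8^{-m}$. So (2) has probability at most $8^{-n^{1/4}}$. For large $n$ this is smaller than $1-\delta\sim n^{-2}$. ∎
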